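\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{The Asymptotic Price of Small Coding Windows in In-Order Broadcast to Unequal Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the broadcast of a long file over independent memoryless ON/OFF channels. The receivers deliver the file in order and can buffer only a vanishing fraction of it. For identical receivers, chunked network coding is known to be nearly as fast as coding over the whole file. We determine how far this extends to receivers with different ON probabilities.

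For every fixed finite set of ON probabilities we find the asymptotic region of completion times. The converse covers all zero-error codes without feedback. It also covers all chunked policies with full channel knowledge when each class of receivers is large, and all zero-error codes with full channel knowledge when each class is large compared with the packet length in bits. A chunked policy without feedback attains the region once the window is superlogarithmic in the file size and the number of receivers.

Suppose that the transfer may last $1+\epsilon$ times as long as with whole-file coding, where $0<\epsilon\le1$. In the worst case over the ON probabilities, the least slowdown that can be guaranteed to every receiver with high probability is then exactly $(1+\epsilon)^2/\epsilon$. Without this constraint it is exactly $4$, and for the average completion time it is exactly $e$. The slowdown of the Least Received policy is unbounded.
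\end{abstract}

\section{Introduction}

Random linear network coding (RLNC, \cite{ho}) over an entire file of $F$ packets serves all the receivers of a broadcast at their own speeds. A receiver whose channel is ON with probability $p$ finishes after about $F/p$ slots, whoever else is listening. The drawback is that it must store and decode $F$ packets at once. Chunked RLNC (\cite{mhl}) codes within batches of $K$ packets instead.

Skevakis, Lambadaris and Halabian (\cite{slh}, continuing \cite{sl1,sl2}) studied chunked RLNC for receivers that accept the batches in order, and so store only $K$ packets. They proposed the \textit{Least Received (LR)} policy, which sends the earliest batch that a connected receiver needs. They then estimated the smallest $K$ for which the transfer lasts at most $1+\epsilon$ times as long as with $K=F$. In their experiments, a window of $1\%$ to $4\%$ of the file meets the constraint $\epsilon=10\%$, and all receivers finish at nearly the same time. Their receivers have a common ON probability, so a small window costs little to any of them.

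In this paper we show that this conclusion fails for unequal receivers, and we compute the loss. When the classes of receivers are large enough, neither a better policy nor a better code removes it. It follows from in-order delivery with a small buffer.

\subsection{Contributions and Related Work}

Our \textit{contributions}, in the asymptotic regime defined in section \ref{model}, are:
\begin{enumerate}
\item A lower bound on the vector of completion times that holds for nonlinear, randomized and non-causal codes.
\item A batch scheduling policy without feedback that meets this bound.
\item The exact worst-case slowdowns: $(1+\epsilon)^2/\epsilon$ under the delay constraint $\epsilon\le1$, $4$ without it, and $e$ on average.
\item A proof that, with large classes, $LR$ makes every receiver wait as long as the slowest class.
\end{enumerate}

Earlier studies fall into two groups. The first concerns identical receivers. Besides \cite{slh,sl1,sl2}, it includes Swapna et al.\ \cite{swapna} and Yang and Shroff \cite{yang}, who relate the throughput to the growth of the window with the number of receivers. The optimality theorem stated in \cite{slh} is also about identical receivers. We neither use it nor address it.

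The second group concerns unequal receivers or limited memory. Fu et al.\ \cite{fu} use feedback to deliver an ordered stream at several rates. Li \cite{ctli} studies sequential decoding at several rates without a buffer limit, and Li and Soljanin \cite{lisol} optimize LT codes for diverse users. Gupta et al.\ \cite{ggs} study in-order decoders with small memory under adversarial errors, where the optimal code length is nearly quadratic. Like theirs, our converse charges the memory of the decoder once per block of time. To our knowledge, the completion time region found here is new.

We borrow three tools. Lemma \ref{lem:erasure} is a form of the priority encoding inequality of Albanese et al.\ \cite{pet}. Marton's coupling \cite{marton} removes the advantage of channel knowledge. Finally, our region is described through \textit{online bidding}, whose deterministic and randomized competitive ratios are known to be $4$ and $e$ (see Chrobak et al.\ \cite{ckny}). In-order delivery leads to a problem that lies between those two, namely randomized bidding with \textit{nested} bid sets. The known bounds only place its ratio in $[e,4]$. We prove that it is $4$.

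Section \ref{model} gives the model and the results, and section \ref{converse} proves the lower bound. Section \ref{policy} presents the matching policy and section \ref{constants} computes the slowdowns. Section \ref{comparison} treats two classes and the $LR$ policy. Section \ref{conclusions} concludes.

\section{Problem Statement - Main Results}\label{model}

\subsection{System Model}

\textit{Channel:} There are $m$ classes of $n$ receivers each, and $N=mn$. In each slot a receiver of class $k$ is ON with probability $p_k$, independently across slots and receivers. We call $\bp=(p_1,\dots,p_m)$, where $1\ge p_1>\dots>p_m>0$, the \textit{profile}. We write
\[
s_k=1/p_k,\qquad S=s_1+\dots+s_m,\qquad L=\lceil SF\rceil .
\]
We split the receivers into $n$ \textit{teams}, each with one receiver from every class.

\textit{Base Station:} The file $W=(W_1,\dots,W_F)$ is uniform on $\cA^F$, where $\cA$ is a finite alphabet with $|\cA|\ge2$. All parties share a random seed $\omega$. The file, the seed and the channels are independent. In slot $t$ the base station sends a packet $V_t\in\cA$, which every ON receiver obtains. The packet may be any function of $W$, $\omega$ and all channel states, past and future.

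\textit{Receivers:} After slot $t$, receiver $i$ has delivered the first $D_i(t)$ packets of the file, with $D_i(0)=0$. It also holds a buffer $M_i(t)\in\cA^K$, whose initial content the base station may choose freely. In slot $t$ it updates the buffer and may extend the delivered prefix. For this it may use $t$, $\omega$, its own channel states so far, its delivered prefix, its buffer and, if it is ON, the packet $V_t$. Delivered packets must be correct. The completion time of receiver $i$ is $T_i=\min\{t:D_i(t)=F\}$, and the file transfer completion time is $T=\max_iT_i$.

We call such a system a \textit{scheme with buffer $K$}. Its \textit{adaptivity} $\lambda$ is the least number such that, for every fixed $W$ and $\omega$, the sequence $V=(V_1,\dots,V_L)$ takes at most $e^{\lambda L}$ values as the channels vary. Always $\lambda\le\ln|\cA|$. Without feedback or other channel knowledge, $\lambda=0$.

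\textit{Batch Scheduling Policy:} This is the special case considered in \cite{slh}. The file consists of $b=F/K$ batches, and the policy chooses one batch per slot. An ON receiver accepts the packet if it belongs to its first undecoded batch. Any $K$ accepted packets decode that batch.

\begin{lemma}\label{lem:batch}
During the first $L$ slots, every batch scheduling policy with window $K$ is realized by a scheme with buffer $K$ and $\lambda\le\ln(4N+1)$, even if the policy knows the future channel states. If the policy observes only one acknowledgment per receiver and decoded batch, then also $\lambda\le N\ln(eK)/K$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:batch}.
\end{proof}

\subsection{Problem Statement}

With $K=F$, a receiver of class $k$ has mean completion time $s_kF$. We therefore call $T_i/(s_kF)$ its \textit{slowdown}. The \textit{delay constraint} $\epsilon$ is the requirement $T\le(1+\epsilon)s_mF$.

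We seek the achievable completion times in the \textit{small-buffer regime}. Here $\bp$ is fixed and $F\to\infty$, while $n$, $K$ and the scheme vary with $F$ so that
\begin{equation}\label{regime}
K/F\to0\qquad\text{and}\qquad\lambda/n\to0 .
\end{equation}
The second condition holds in each of the following cases:
\begin{itemize}
\item any scheme without feedback, for any $n\ge1$;
\item any batch scheduling policy, if $n\to\infty$;
\item any batch scheduling policy with the limited feedback of \cite{slh} (acknowledgments of batches), if $K\to\infty$;
\item any scheme at all, if $n/\ln|\cA|\to\infty$.
\end{itemize}
Some condition of this kind is necessary. Two receivers that are seldom ON rarely compete for a slot, so a base station that sees their channels can serve both at nearly full speed.

\subsection{Main Results}

A \textit{bid set} is a set $B\subseteq\{1,\dots,m\}$ that contains $m$. Let $k^B$ be the least element of $B$ that is at least $k$, and let
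\[
\varphi_k(B)=\sum_{j\in B,\ j\le k^B}s_j .
\]
To interpret this, send a piece of the file once for each $j\in B$, in increasing order, at the rate $p_j$. Class $k$ is served by the transmission $k^B$, after $\varphi_k(B)$ slots per packet.

A \textit{weight vector} is a vector $w\in[0,1]^m$ with $w_m=1$. It defines the nested bid sets $B_w(u)=\{j:w_j\ge u\}$ for $0<u\le1$, and the times
\[
\tau_k(w)=\int_0^1\varphi_k(B_w(u))\,du .
\]
Note that $s_k\le\tau_k(w)\le S$ and $|\tau_k(w)-\tau_k(w')|\le S\|w-w'\|_1$.

\begin{theorem}\label{thm:converse}
Consider a scheme with buffer $K$ and adaptivity $\lambda$, and let $0<\eta\le1$. Let $T_1,\dots,T_m$ be the completion times of a uniformly chosen team, indexed by class. Except with probability at most
\begin{equation}\label{failure}
\Big(\frac{10mS^2}{\eta}\Big)^{4}\Big(\frac{\lambda}{n}+\frac{4m^2\ln(F+1)}{F}\Big),
\end{equation}
there is a weight vector $w$, depending on the outcome, such that
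\begin{equation}\label{lower}
\min\{T_k,L\}\ge F\tau_k(w)-mSK-\eta F\quad\text{for all }k .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:policy}
Let $w$ be a weight vector, let $K$ divide $F$, and let $0<\gamma\le1$. There is a batch scheduling policy without feedback under which each receiver of class $k$ finishes by time
\begin{equation}\label{upper}
(1+\gamma)\big(F\tau_k(w)+mSK\big)+mb ,
\end{equation}
except with probability at most $be^{-\gamma^2K/4}$. Its mean completion time exceeds \eqref{upper} by at most $4SF^3e^{-\gamma^2K/4}$.
\end{theorem}

Together these give the completion time region. Vectors are compared coordinatewise.

\begin{corollary}\label{cor:region}
Fix $\bp$ and $v\in\mathbb{R}^m$. Let $F\to\infty$, with $K$ dividing $F$, $K/F\to0$ and $K/\ln(NF)\to\infty$. Consider schemes with $\lambda/n\to0$.
\begin{enumerate}
\item The deadlines $(v_k+o(1))F$ for the receivers of class $k$ can all be met with probability tending to $1$ if and only if $v\ge\tau(w)$ for some weight vector $w$.
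\item They can all be met in expectation if and only if $v$ dominates a convex combination of the vectors $\varphi(B)$.
\end{enumerate}
The ``only if'' statements need no assumption on $K$ beyond \eqref{regime}.
\end{corollary}

Accordingly, we define four optimal slowdowns:
\begin{align*}
\rho(\bp)&=\min_w\max_k\ \tau_k(w)/s_k,\\
\rho_\epsilon(\bp)&=\min_{w:\ \tau_m(w)\le(1+\epsilon)s_m}\ \max_k\ \tau_k(w)/s_k,\\
\rho_{\rm mean}(\bp)&=\min_{\text{random }B}\ \max_k\ \E[\varphi_k(B)]/s_k,\\
\rho_{\rm avg}(\bp)&=\min_B\ \textstyle\sum_k\varphi_k(B)/S .
\end{align*}
The first two are the best high-probability guarantees for all receivers, without and with the delay constraint (met up to $o(F)$ slots). The third is the best guarantee on the mean slowdown of every receiver. The fourth is the least factor by which the average completion time grows.

\begin{theorem}\label{thm:constants}
For $0<\epsilon\le1$,
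\begin{gather*}
\sup_\bp\rho_\epsilon(\bp)=\frac{(1+\epsilon)^2}{\epsilon},\qquad\sup_\bp\rho(\bp)=4,\\
\sup_\bp\rho_{\rm mean}(\bp)=\sup_\bp\rho_{\rm avg}(\bp)=e ,
\end{gather*}
where $\bp$ ranges over profiles with any number of classes. All four values are approached, as $h\to\infty$, by the profile $\bp^{(h)}$ with the evenly spaced probabilities $i/h^2$, $h\le i\le h^2$.
\end{theorem}

For example, the constraints $\epsilon=10\%$ and $\epsilon=1\%$ used in \cite{slh} can force slowdowns arbitrarily close to $12.1$ and $102.01$.

\section{Proof of Theorem \ref{thm:converse}}\label{converse}

\subsection{Notation - Definitions}

It suffices to prove the theorem for each value of the seed, so we fix $\omega$. Consider one team, and name its receivers $1,\dots,m$ by class.
\begin{itemize}
\item $C_k\in\{0,1\}^L$ lists the channel states of receiver $k$ in the first $L$ slots. Its law is $\mu_k$. The law of $C=(C_1,\dots,C_m)$ is $\mu$.
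\item The \textit{milestones} are $t_0=0$ and $t_j=\min\{L,T_j,T_{j+1},\dots,T_m\}$ for $1\le j\le m$. They are nondecreasing in $j$. \textit{Stage} $j$ consists of the slots in $(t_{j-1},t_j]$.
\item The \textit{transcript} $\Theta$ lists $t_j$ and $D_k(t_j)$ for $1\le j,k\le m$. It takes at most $(L+1)^{2m^2}$ values.
\item The \textit{frontier} at a file position $x\in\{1,\dots,F\}$ is given by $\sigma_0(x)=0$ and
\[
\sigma_j(x)=\max\big(\{j\}\cup\{k:D_k(t_j)\ge x\}\big),\quad j\ge1 .
\]
It is nondecreasing in $j$ and nonincreasing in $x$.
\item The \textit{price} of stage $j$ is
\begin{equation}\label{price}
a_j=\sum_{x:\ \sigma_j(x)>\sigma_{j-1}(x)}s_{\sigma_j(x)} .
\end{equation}
\item The \textit{bias} of a value $\theta$ of the transcript is
\[
\begin{split}
\Delta(\theta)={}&\E\big[\KL(P_{C|W,V,\Theta}\,\|\,\mu)\ \big|\ \Theta=\theta\big]\\
&+\KL(P_{W|\Theta=\theta}\,\|\,P_W),
\end{split}
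\]
where $\KL$ is the relative entropy in nats.
\end{itemize}
We put $\delta=\eta/(10mS^2)$ and call $\theta$ \textit{typical} if $\Delta(\theta)\le\delta^4L$.

We use the following result of Marton \cite{marton}. If $\nu'$ is a product probability measure on $\{0,1\}^L$ and $\nu$ is any probability measure on that set, then $\nu$ and $\nu'$ have a coupling whose mean Hamming distance is at most $\sqrt{L\,\KL(\nu\|\nu')}$.

\subsection{Roadmap of the proof}

The frontier records the slowest member of the team that has passed each position. Raising it to class $k$ at one position should cost $s_k$ slots, whatever was sent in earlier stages, because the buffer retains almost nothing from those stages.

We first show that the transcript is usually typical. For a typical transcript we then show that each stage lasts at least its price, up to a small error. Finally, we extract nested bid sets from the frontier.

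\subsection{Theorem \ref{thm:converse} - Details of the proof}

\subsubsection{\textbf{The transcript is usually typical}}

In this step information is measured in nats. For each team,
\[
\begin{split}
\E\Delta(\Theta)&=I(C;W,V,\Theta)+I(W;\Theta)\\
&\le I(C;W,V)+2H(\Theta).
\end{split}
\]
Let $C^{(1)},\dots,C^{(n)}$ be the channel states of the $n$ teams. They are independent of each other and of $W$. Hence
\[
\begin{split}
\sum_{r=1}^nI(C^{(r)};W,V)&\le I(C^{(1)},\dots,C^{(n)};W,V)\\
&\le H(V\mid W)\le\lambda L .
\end{split}
\]
For a uniformly chosen team, the mean bias is therefore at most $\lambda L/n+4m^2\ln(L+1)$. Since $L\ge F$, we have $\ln(L+1)/L\le\ln(F+1)/F$. By Markov's inequality, the transcript is typical except with probability at most \eqref{failure}.

\subsubsection{\textbf{A stage lasts at least its price}}

From here on, entropies are taken to the base $|\cA|$.

\begin{lemma}\label{lem:erasure}
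Let $(W,V)$ have any joint law and let $J$ be a set of slots. Let $A\subseteq J$ contain each slot with probability $q$, independently across slots and independently of $(W,V)$. Put
\[
\iota_q(x)=I(W_x;A,V_A\mid W_1,\dots,W_{x-1})\in[0,1].
\]
If $0<q_1\le q_2\le\dots\le q_F\le1$, then
\[
\sum_{x=1}^F\iota_{q_x}(x)/q_x\le|J| .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:erasure}.
\end{proof}

\begin{lemma}\label{lem:stage}
If the transcript is typical and $t_j<L$, then
\[
t_j-t_{j-1}\ge a_j-S(K+5\delta L).
\]
\end{lemma}
\begin{proof}
Throughout this proof we condition on $\Theta=\theta$, a typical value. The milestones and the frontier become constants. Let $J=(t_{j-1},t_j]$, and define $\iota_q$ from the conditional law of $(W,V)$.

Fix a class $k$ and write $d=D_k(t_{j-1})$ and $d'=D_k(t_j)$. For each value of $(W,V)$, apply Marton's result to the conditional law of $C_k$ and to $\mu_k$. This produces a pattern $\widetilde C$ that has law $\mu_k$ and is independent of $(W,V)$. Let $Z$ be the set of slots in which $\widetilde C$ and $C_k$ differ. Passing from $C$ to $C_k$ cannot increase relative entropy, so Jensen's inequality gives
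\[
\E|Z|\le\sqrt{L\,\Delta(\theta)}\le\delta^2L .
\]
The binary entropy of $y$ is at most $2\sqrt y$ bits. Since $|\cA|\ge2$,
\[
H(Z)\le\sum_{t=1}^L2\sqrt{\Pr(t\in Z)}\le2\sqrt{L\,\E|Z|}\le2\delta L .
\]

Let $A$ be the set of slots of $J$ that are ON in $\widetilde C$. From $\widetilde C$, $Z$, $V_A$ and $V_Z$ we can recover $C_k$ and all the packets that receiver $k$ obtained during $J$. Given also $W_{\le d}$ and $M_k(t_{j-1})$, we can run this receiver through stage $j$ and obtain $W_{(d,d']}$. Thus
\[
\begin{split}
H(W_{(d,d']}\mid W_{\le d},\widetilde C,V_A)&\le K+H(Z)+\E|Z|\\
&\le K+3\delta L .
\end{split}
\]
On the left we may replace $\widetilde C$ by $A$, because the part of $\widetilde C$ outside $J$ is independent of $(W,V,A)$.

Typicality also gives $F-H(W)\le\delta^4L/\ln2\le2\delta L$. Therefore
\[
H(W_{(d,d']}\mid W_{\le d})\ge d'-d-2\delta L .
\]
Subtracting the two bounds and using the chain rule, we get
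\begin{equation}\label{deficit}
\sum_{d<x\le d'}\big(1-\iota_{p_k}(x)\big)\le K+5\delta L .
\end{equation}

Let $U_k=\{x:\sigma_j(x)=k>\sigma_{j-1}(x)\}$. As $t_j<L$, some team member of class at least $j$ has the whole file at $t_j$. Hence $\sigma_j(x)=\max\{l:D_l(t_j)\ge x\}$, and so $U_k\subseteq(d,d']$. The terms of \eqref{deficit} are nonnegative, so
\[
|U_k|\le\sum_{x\in U_k}\iota_{p_k}(x)+K+5\delta L .
\]
Multiply by $s_k$ and sum over $k$. With $q_x=p_{\sigma_j(x)}$, this gives
\[
a_j\le\sum_{x=1}^F\iota_{q_x}(x)/q_x+S(K+5\delta L).
\]
The sequence $q_x$ is nondecreasing, since $\sigma_j$ is nonincreasing. Lemma \ref{lem:erasure} bounds the last sum by $|J|$.
\end{proof}

\subsubsection{\textbf{From the frontier to nested bid sets}}

\begin{lemma}\label{lem:nest}
Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_m\le m$ be nonincreasing integer functions on $\{1,\dots,F\}$ with $\sigma_j\ge j$. Define $a_j$ by \eqref{price}. Then there is a weight vector $w$ such that $a_1+\dots+a_k\ge F\tau_k(w)$ for all $k$.
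\end{lemma}
\begin{proof}
See Appendix \ref{app:nest}.
\end{proof}

Suppose that the transcript is typical, and take $w$ from lemma \ref{lem:nest}. If $t_k=L$, then $t_k\ge SF\ge F\tau_k(w)$. If $t_k<L$, we sum lemma \ref{lem:stage} over $j\le k$ and use $L\le2SF$:
\[
\begin{split}
t_k&\ge F\tau_k(w)-mS(K+5\delta L)\\
&\ge F\tau_k(w)-mSK-\eta F .
\end{split}
\]
Since $\min\{T_k,L\}\ge t_k$, this proves \eqref{lower} and theorem \ref{thm:converse}.\hfill$\square$

\section{The Completion Time Region}\label{policy}

\subsection{The Nested Sweep policy}

Given $w$, assign to batch $\beta\in\{1,\dots,b\}$ the bid set
\[
B_\beta=B_w\big((b-\beta+1)/b\big).
\]
Then $B_1\subseteq\dots\subseteq B_b$. For $j\in B_\beta$, the \textit{visit} $(j,\beta)$ consists of $\lceil(1+\gamma)Ks_j\rceil$ consecutive transmissions of batch $\beta$.

The \textit{Nested Sweep (NS)} policy has $m$ phases. In phase $k$ it goes through $\beta=1,\dots,b$ and makes the visit $(k^{B_\beta},\beta)$, unless that visit was made earlier. After phase $m$ it repeats the $F$ uncoded packets in cyclic order.

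The analysis below decodes each batch from a single visit. Thus $NS$ can be realized with a Reed--Solomon code within each visit, over any field with at least $3Ks_m$ elements.

\subsection{Proof of Theorem \ref{thm:policy}}

Consider a receiver of class $k$. The visit $(k^{B_\beta},\beta)$ is made in phase
\[
1+\max\big(\{0\}\cup\{j\in B_\beta:j<k\}\big).
\]
This number is at most $k$. It is nondecreasing in $\beta$, because the bid sets are nested. So these $b$ visits occur in the order of their batches, and all are over by the end of phase $k$. If the receiver is ON at least $K$ times in each of them, it has the file by then.

In each of these visits, the number of ON slots is binomial with mean at least $(1+\gamma)K$. By the Chernoff bound, it is below $K$ with probability at most $e^{-\gamma^2K/(2+2\gamma)}\le e^{-\gamma^2K/4}$. A union bound gives the stated failure probability.

The visits made in phases $1,\dots,k$ are the pairs $(j,\beta)$ with $j\in B_\beta$ and $j\le k^{B_\beta}$. Their total length is at most
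\[
(1+\gamma)K\sum_{\beta=1}^b\varphi_k(B_\beta)+mb .
\]
The function $u\mapsto\varphi_k(B_w(u))$ has values in $[0,S]$, and it is constant on all but at most $m$ of the intervals $((i-1)/b,i/b]$. Hence $K\sum_\beta\varphi_k(B_\beta)\le F\tau_k(w)+mSK$, which proves \eqref{upper}.

All the phases together last at most $3SF$ slots. Afterwards each missing packet takes at most $Fs_k$ slots on average. A receiver that fails thus has conditional mean completion time at most $4SF^2$. Since $b\le F$, the bound on the mean follows.\hfill$\square$

\smallskip
\textit{Note:} The feasible policies of \cite{slh} send a useful batch whenever there is one. We can make $NS$ feasible by replacing each useless transmission with a useful one when possible. By induction on time, no receiver falls behind. Indeed, suppose that a receiver has accepted equally many packets in both systems and accepts another under $NS$. Then the scheduled batch is useful in the modified system, and is sent there too.

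\subsection{Proof of Corollary \ref{cor:region}}

For the ``if'' statements, use theorem \ref{thm:policy} with $\gamma=(\ln(NF)/K)^{1/4}$. Then \eqref{upper} equals $(\tau_k(w)+o(1))F$, and $NF^3e^{-\gamma^2K/4}\to0$. This proves the first statement by a union bound over the receivers. For the second, draw $B$ at random using the seed, and let $w$ be its indicator vector, so that $\tau(w)=\varphi(B)$.

For the ``only if'' statements, fix $\eta$. Under \eqref{regime}, the probability \eqref{failure} tends to $0$. In the first case, \eqref{lower} and the deadlines hold together with positive probability. Hence some $w$ satisfies $\tau_k(w)\le v_k+\eta+o(1)$ for all $k$. The weight vectors form a compact set and $\tau$ is continuous, so we may let $F\to\infty$ and then $\eta\to0$.

In the second case, take expectations in \eqref{lower}, choosing $w$ arbitrarily on the exceptional event. Since $\tau_k\le S$, we get $\E\tau_k(w)\le v_k+\eta+o(1)$. The vector $\E\tau(w)$ lies in the convex hull of the vectors $\varphi(B)$, which is compact. We conclude as before.\hfill$\square$

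\smallskip
Compactness also gives a stronger form of the converse. Let $c<\rho_\epsilon(\bp)$. Every $w$ violates one of the inequalities $\tau_m(w)\le(1+\epsilon)s_m$ and $\tau_k(w)\le cs_k$, by a margin independent of $w$. So under \eqref{regime}, with probability tending to $1$, either the delay constraint fails or some receiver has slowdown above $c$. In the same way, for $c<\rho(\bp)$ some receiver has slowdown above $c$ with probability tending to $1$.

\section{Proof of Theorem \ref{thm:constants}}\label{constants}

\subsection{Upper bounds}

We use the standard geometric bids (\cite{ckny}). Fix $\alpha>1$ and $\xi\in[0,1)$, and consider the thresholds $s_m\alpha^{i+\xi}$ for $i\in\mathbb{Z}$. For each threshold, put into $B$ the largest $j$ such that $s_j$ does not exceed it, if there is one. Let $y_k$ be the least threshold that is at least $s_k$. Summing a geometric series gives
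\[
\varphi_k(B)\le\frac{\alpha}{\alpha-1}\,y_k .
\]

First take $\xi=0$ and $\alpha=1+1/\epsilon$. Then $y_m=s_m$ and $y_k<\alpha s_k$. Hence $\varphi_m(B)\le(1+\epsilon)s_m$ and $\varphi_k(B)\le s_k(1+\epsilon)^2/\epsilon$. This bounds $\rho_\epsilon$, and the choice $\epsilon=1$ gives $\rho\le4$.

Next take $\alpha=e$ and $\xi$ uniform. Then $\E y_k=(e-1)s_k$, so $\rho_{\rm mean}\le e$. Summing over $k$ shows that $\rho_{\rm avg}\le\rho_{\rm mean}$.

\subsection{Lower bounds for $\rho_\epsilon$ and $\rho$}

A mixture of arbitrary bid sets can have ratio $e$, as we just saw. These lower bounds must therefore use the nesting, which enters through the next lemma.

\begin{lemma}\label{lem:potential}
Let $c>0$ and $0<\zeta\le1$ be such that $y(1-y)<1/c$ on $[0,\zeta]$. Suppose that a weight vector $w$ satisfies $1-s_m/\tau_m(w)\le\zeta$, and $\tau_{k+1}(w)\le cs_k$ for all $k<m$. Then
\[
\ln\frac{\tau_m(w)}{\tau_1(w)}\le\Phi(\zeta),\quad\text{where }\ \Phi(z)=\int_0^z\frac{(1-y)\,dy}{1/c-y(1-y)} .
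\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:potential}.
\end{proof}

The profile $\bp^{(h)}$ has $s_1=1$, $s_m=h$ and $s_{k+1}\le(1+1/h)s_k$. Fix $c'<c<(1+\epsilon)^2/\epsilon$ and put $\zeta=\epsilon/(1+\epsilon)\le1/2$. On $[0,\zeta]$ we have $y(1-y)\le\epsilon/(1+\epsilon)^2<1/c$.

Suppose that $\rho_\epsilon(\bp^{(h)})\le c'$, where $h$ is so large that $c'(1+1/h)\le c$. An optimal $w$ then satisfies the hypotheses of lemma \ref{lem:potential}, and it has $\tau_m(w)/\tau_1(w)\ge h/c$. So $\ln(h/c)\le\Phi(\zeta)$. The right side is finite and does not depend on $h$, so this fails for all large $h$. Therefore $\rho_\epsilon(\bp^{(h)})\to(1+\epsilon)^2/\epsilon$.

For $\rho$, let $h>4$ and take $\zeta=1$ and $c=(1+1/h)\rho(\bp^{(h)})$. If $c<4$, the lemma applies to an optimal $w$. Using the symmetry $y\mapsto1-y$, we get
\[
\ln\frac h4\le\frac12\int_0^1\frac{dy}{(y-\frac12)^2+\frac1c-\frac14}\le\frac{\pi}{\sqrt{4/c-1}} .
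\]
Whether or not $c<4$, it follows that
\[
\rho(\bp^{(h)})\ge\frac{4}{(1+1/h)\big(1+\pi^2/\ln^2(h/4)\big)}\longrightarrow4 .
\]

\subsection{Lower bound for $\rho_{\rm avg}$}

This is essentially the dual argument of \cite{ckny}, applied to our profile. Label the class with probability $i/h^2$ by $i$. Let a bid set have the labels $i_1>\dots>i_l=h$, and put $i_0=h^2+1$. The bid $h^2/i_j$ is charged to the $i_{j-1}-h$ classes whose labels are below $i_{j-1}$.

For $a>i\ge h$, the inequality $a/i\ge e\ln(a/i)$ gives
\[
\frac{a-h}{i}\ge e\Big(1-\frac ha\Big)\ln\frac ai\ge e\int_i^a\Big(1-\frac hy\Big)\frac{dy}{y} .
\]
Consequently
\[
\sum_k\varphi_k(B)=h^2\sum_{j=1}^l\frac{i_{j-1}-h}{i_j}\ge eh^2(\ln h-1).
\]
Since $S\le h^2(\ln h+1)$, we obtain
\[
\rho_{\rm avg}(\bp^{(h)})\ge e\,\frac{\ln h-1}{\ln h+1}\longrightarrow e .
\]
This completes the proof of theorem \ref{thm:constants}.\hfill$\square$

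\section{Examples and Comparison with LR}\label{comparison}

\subsection{Two classes}

The profiles $\bp^{(h)}$ are very diverse, and our lower bounds for them converge slowly. A substantial loss already appears with two classes. Put $R=p_1/p_2$. Then
\[
\tau_1(w)/s_1=R-w_1(R-1),\qquad\tau_2(w)/s_2=1+w_1/R .
\]
Here $NS$ carries both classes through a fraction $1-w_1$ of the file. It then sends the rest quickly to class $1$, and once more slowly to class $2$. Equating the two slowdowns gives
\[
\rho=\frac{R^2}{R^2-R+1},
\]
which equals $4/3$ at $R=2$.

The delay constraint reads $w_1\le\epsilon R$, so $\rho_\epsilon\ge R-\epsilon R(R-1)$. For $\bp=(0.8,0.4)$ and $\epsilon=10\%$, the faster class therefore has slowdown at least $1.8$ in the small-buffer regime. For $\epsilon<1$ and $R=(1+\epsilon)/(2\epsilon)$, the bound is $(1+\epsilon)^2/(4\epsilon)$. This is a quarter of the worst case over all profiles.

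\subsection{The LR policy}

\begin{proposition}\label{prop:lr}
Fix $\bp$, and let $F\to\infty$ with $K/F\to0$, $n\to\infty$ and $(\ln n)/F\to0$. Under $LR$, with probability tending to $1$, no receiver finishes before $(1-o(1))s_mF$.
\end{proposition}
\begin{proof}
Fix $0<\eta<1/3$ and consider the first $t^*=\lfloor(1-3\eta)s_mF\rfloor$ slots. By Hoeffding's inequality, no receiver of class $m$ is ON in more than $(1-2\eta)F$ of them, except with probability at most $ne^{-2\eta^2F/s_m}$. By Markov's inequality, the whole of class $m$ is OFF in fewer than $\eta F$ of them, except with probability at most $s_m(1-p_m)^n/\eta$. Both bounds tend to $0$.

Suppose that neither exception occurs. Whenever a receiver of class $m$ is ON in these slots, $LR$ sends a batch with index at most $(1-2\eta)b+1$. The later batches are therefore sent fewer than $\eta F$ times. For large $F$ they contain at least $2\eta F-K\ge\eta F$ packets, so nobody finishes by $t^*$.
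\end{proof}

Thus $LR$ slows the fastest class by a factor of at least $p_1/p_m-o(1)$. On $\bp^{(h)}$ its largest slowdown is asymptotically at least $h$, whereas a suitable $NS$ policy guarantees $4$.

This behavior is the cost of minimizing the file transfer completion time. Indeed, $\tau_m(w)=s_m+\sum_{j<m}w_js_j$. So $\tau_m(w)=s_m$ forces $w_j=0$ for all $j<m$, and then $\tau_k(w)=s_m$ for every class.

\section{Conclusions}\label{conclusions}

We determined the completion time region of in-order broadcast in the small-buffer regime. In this regime, chunked coding with a fixed schedule and a superlogarithmic window is optimal to first order among all codes. With unequal receivers it still falls short of whole-file coding. The worst-case factors are $(1+\epsilon)^2/\epsilon$ under the delay constraint $\epsilon\le1$, $4$ without it, and $e$ on average.

Two cases remain open. One is the exact region when the buffer is a fixed fraction of the file, where theorem \ref{thm:converse} gives only a bound. The other is the region for a few receivers with full feedback, where $\lambda/n$ need not vanish.

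\appendices

\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

We treat the transmission of a batch that no receiver is waiting for as an idle slot. Let $\cA$ be a field with at least $(b+1)^L$ elements, and assign distinct field elements to the first $L$ slots. View each batch as the coefficients of a polynomial of degree less than $K$. In slot $t$, send the value of the chosen batch's polynomial at the element of slot $t$, or $0$ if the slot is idle. Any $K$ packets of a batch determine it.

One buffer cell of each receiver is initialized with the schedule of the $L$ slots. The other $K-1$ cells hold the accepted packets of the current batch, which is decoded when its $K$-th packet arrives. From the schedule and its own channel states, the receiver knows which packets to accept and when each stored packet was sent. This realizes the policy.

It remains to count the schedules for a fixed seed. Let $O_t$ be the set of batches that some receiver is waiting for just before slot $t$. Then $O_1=\{1\}$ and $|O_t|\le N$. Describe a non-idle slot by the rank in $O_t$ of its batch $\beta$, and by two bits that say whether $\beta$ and $\beta+1$ belong to $O_{t+1}$. Together with $O_t$, this determines $\beta$ and $O_{t+1}$. So there are at most $(4N+1)^L$ schedules.

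If the policy observes only acknowledgments, the schedule is determined by $N$ subsets of $\{1,\dots,L\}$, each of size at most $b$. There are at most $(eL/b)^{bN}$ choices. Since $L/b\ge K$ and $\ln(ey)/y$ decreases for $y\ge1$, we get $\lambda\le N\ln(eK)/K$.

\section{Proof of Lemma \ref{lem:erasure}}\label{app:erasure}

Put $G_q(x)=H(V_A\mid A,W_{\le x})/q$. Then
\[
\iota_q(x)/q=G_q(x-1)-G_q(x).
\]
Let $A_t$ be the set of slots of $A$ before $t$. The event $t\in A$ has probability $q$ and is independent of $A_t$. The chain rule therefore gives
\[
G_q(x)=\sum_{t\in J}H(V_t\mid A_t,V_{A_t},W_{\le x}).
\]
Thus $0\le G_q(x)\le|J|$. The sets $A$ can be coupled so that they grow with $q$, and conditioning on more packets cannot increase entropy. So $G_q(x)$ is nonincreasing in $q$, and in particular $G_{q_{x+1}}(x)\le G_{q_x}(x)$. It follows that
\[
\sum_{x=1}^F\big(G_{q_x}(x-1)-G_{q_x}(x)\big)\le G_{q_1}(0)-G_{q_F}(F)\le|J| .
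\]

\section{Proof of Lemma \ref{lem:nest}}\label{app:nest}

Let $E_x=\{\sigma_1(x),\dots,\sigma_m(x)\}$. This set contains $m$, and
\begin{equation}\label{total}
a_1+\dots+a_k=\sum_{x=1}^F\ \sum_{l\in E_x,\ l\le\sigma_k(x)}s_l .
\end{equation}
The sets $E_x$ need not be nested. We repair this by rounding backwards from the end of the file. (A similar backward pass is used for facility sets in \cite{ckny}.)

Put $g_{F+1}(k)=k$. For $x=F,\dots,1$, let $g_x(k)$ be the least element of $E_x$ that is at least $g_{x+1}(k)$. Each $g_x$ is nondecreasing, and
\begin{equation}\label{sandwich}
k\le g_x(k)\le\sigma_k(x).
\end{equation}
The first inequality is clear. For the second, since $\sigma_k(x)\in E_x$, it suffices that $g_{x+1}(k)\le\sigma_k(x)$. For $x=F$ this says $k\le\sigma_k(F)$. For $x<F$, backward induction gives $g_{x+1}(k)\le\sigma_k(x+1)\le\sigma_k(x)$.

The level sets of $g_x$ partition $\{1,\dots,m\}$ into intervals. Let $B_x$ be the set of their right endpoints, which is a bid set. Since $g_x(k)$ is a function of $g_{x+1}(k)$, we have $B_x\subseteq B_{x+1}$.

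Fix $k$ and $x$, and consider the elements $j\in B_x$ with $j\le k^{B_x}$. Their images $g_x(j)$ are distinct elements of $E_x$. By \eqref{sandwich},
\[
j\le g_x(j)\le g_x(k^{B_x})=g_x(k)\le\sigma_k(x).
\]
Hence $\varphi_k(B_x)$ is at most the inner sum in \eqref{total}.

Finally, let $w_j=|\{x:j\in B_x\}|/F$. Because the sets are nested, $B_w(u)=B_x$ whenever $F-x<uF\le F-x+1$. Thus
\[
F\tau_k(w)=\sum_x\varphi_k(B_x)\le a_1+\dots+a_k .
\]

\section{Proof of Lemma \ref{lem:potential}}\label{app:potential}

Let $B=B_w(u)$ with $u$ uniform on $(0,1]$, and write $\tau_k=\tau_k(w)$. Then $\tau_k=P_k+Q_k$, where
\[
P_k=\sum_{j<k}w_js_j,\qquad Q_k=\E\,s_{k^B} .
\]
Put $z_k=P_k/\tau_k\in[0,1)$. As $Q_m=s_m$, the hypothesis gives $z_m\le\zeta$.

For $k<m$ we have
\[
\varphi_{k+1}(B)-\varphi_k(B)=\mathbf{1}\{k\in B\}\;s_{(k+1)^B} .
\]
Since the bid sets are nested, the first factor is nonincreasing in $u$ and the second is nondecreasing in $u$. Chebyshev's integral inequality yields
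\[
0\le\tau_{k+1}-\tau_k\le w_kQ_{k+1}=w_k\tau_{k+1}(1-z_{k+1}).
\]
On the other hand, $P_{k+1}-P_k=w_ks_k\ge w_k\tau_{k+1}/c$. Combining the two,
\begin{equation}\label{slope}
P_{k+1}-P_k\ge\frac{\tau_{k+1}-\tau_k}{c\,(1-z_{k+1})} .
\end{equation}

\noindent\textbf{Claim:} If $z_{k+1}\le\zeta$, then $z_k\le z_{k+1}$ and
\begin{equation}\label{step}
\ln(\tau_{k+1}/\tau_k)\le\Phi(z_{k+1})-\Phi(z_k).
\end{equation}

\noindent\textit{Case 1: $\tau_{k+1}=\tau_k$.} The claim holds because $P_k\le P_{k+1}$ and $\Phi$ increases on $[0,\zeta]$.

\smallskip
\noindent\textit{Case 2: $\tau_{k+1}>\tau_k$.} Let $\kappa=(P_{k+1}-P_k)/(\tau_{k+1}-\tau_k)$. By \eqref{slope} and the assumption on $\zeta$,
\[
\kappa\ge\frac1{c(1-z_{k+1})}>z_{k+1} .
\]
For $t\in[\tau_k,\tau_{k+1}]$ define
\[
z(t)=\frac{P_{k+1}-\kappa(\tau_{k+1}-t)}{t}=\kappa-(\kappa-z_{k+1})\frac{\tau_{k+1}}{t} .
\]
This function increases from $z_k$ to $z_{k+1}$. In particular $z(t)\le z_{k+1}$, so
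\[
tz'(t)=\kappa-z(t)\ge\frac1{c(1-z(t))}-z(t)=\frac1{\Phi'(z(t))} .
\]
Hence the derivative of $\Phi(z(t))$ is at least $1/t$. Integrating over $[\tau_k,\tau_{k+1}]$ proves the claim.

\smallskip
Starting from $z_m\le\zeta$, apply the claim for $k=m-1,\dots,1$ and add the inequalities \eqref{step}. We obtain
\[
\ln(\tau_m/\tau_1)\le\Phi(z_m)-\Phi(z_1)\le\Phi(\zeta).
\]

\begin{thebibliography}{99}

\bibitem{ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.

\bibitem{mhl} P. Maymounkov, N. J. A. Harvey, and D. S. Lun, ``Methods for efficient network coding,'' in \emph{Proc. Allerton Conference}, 2006.

\bibitem{slh} E. Skevakis, I. Lambadaris, and H. Halabian, ``Delay optimal scheduling for chunked random linear network coding broadcast,'' arXiv:1706.02328, 2017. Journal version: ``Scheduling for optimal file-transfer delay using chunked random linear network coding broadcast,'' 2019, doi:10.1145/3340242.

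\bibitem{sl1} E. Skevakis and I. Lambadaris, ``Decoding and file transfer delay balancing in network coding broadcast,'' arXiv:1603.07650, 2016.

\bibitem{sl2} E. Skevakis and I. Lambadaris, ``Optimal control for network coding broadcast,'' arXiv:1610.06974, 2016.

\bibitem{swapna} B. T. Swapna, A. Eryilmaz, and N. B. Shroff, ``Throughput-delay analysis of random linear network coding for wireless broadcasting,'' arXiv:1101.3724, 2011.

\bibitem{yang} Y. Yang and N. B. Shroff, ``Throughput of rateless codes over broadcast erasure channels,'' arXiv:1207.7298, 2012.

\bibitem{fu} A. Fu, P. Sadeghi, and M. M\'edard, ``Beyond the min-cut bound: Deterministic network coding for asynchronous multirate broadcast,'' arXiv:1401.0543, 2014.

\bibitem{ctli} C. T. Li, ``Multi-rate sequential data transmission,'' arXiv preprint.

\bibitem{lisol} Y. Li and E. Soljanin, ``Rateless codes for single-server streaming to diverse users,'' arXiv:0912.5055, 2009.

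\bibitem{ggs} M. Gupta, V. Guruswami, and M. Singhal, ``Tight bounds for stream decodable error-correcting codes,'' arXiv:2407.06446, 2024.

\bibitem{pet} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.

\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 3, 1986.

\bibitem{ckny} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, ``Oblivious medians via online bidding,'' arXiv:cs/0504103, 2005.

\end{thebibliography}

\end{document}
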